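\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Perfect Hashing Is Successively Refinable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hash function $h:[n]\to[b]$ is $\alpha$-perfect for a set of $k$ keys if at least $\alpha k$ of them have a slot to themselves. We ask how good a hash function can be decoded from a truncated description of a perfect one. For $b\ge k$, $k/b\to\beta\in(0,1]$ and $n/k\to\infty$, we show that a perfect hash function can be described so that, for all $\alpha$ simultaneously, an $\alpha$-perfect function is decoded from a prefix only $o(k)$ bits longer than the best description designed for that $\alpha$ alone. For minimal perfect hashing, the first half of a description of about $k\log(e)$ bits already places $85\%$ of the keys without collision. We also show that the structure of an optimal refinement between two levels $e^{-\beta}<\alpha_1<\alpha_2<1$ depends on the load. If $\beta=1$, almost every slot must be either kept nearly whole or scattered completely. If $\beta<1$, slots must be cut into an unboundedly large number of non-negligible pieces. The refinement theorem also holds when a hash function is scored by the number of slots it occupies.
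\end{abstract}

\section{Introduction}

A perfect hash function for a set $\cA\subset[n]$ of $k$ keys is a map $h:[n]\to[b]$ that sends the keys of $\cA$ to distinct slots. It is minimal if $b=k$. When the universe is large and the load $k/b$ tends to $\beta$, describing such a function takes
\begin{equation}
\label{eq:classical}
\log(e)+\frac{1-\beta}{\beta}\log(1-\beta)
\end{equation}
bits per key, which is $\log(e)$ in the minimal case \cite{mehlhorn,fk,chd}. The same quantity is the feedback rate that a base station needs in order to schedule $k$ active users in $b$ slots without collisions \cite{kang-yu}.

Song and Telatar \cite{song-telatar} recently introduced a lossy version of the problem, called $\alpha$-perfect hashing, in which only an $\alpha$-proportion of the keys must avoid collisions. For $b=k$, they give upper bounds on the space by sampling a hash function whose values on $\cA$ follow an urn distribution. That distribution, and hence the whole description, depends on $\alpha$.

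The number of available bits, however, need not be known when the function is built. A feedback message may be cut short, and a table may be copied to devices with different amounts of fast memory. This leads to our question. Can a perfect hash function be written down so that \emph{every prefix} of its description is as good an imperfect hash function as its length permits?

In source coding, this property is called successive refinability \cite{koshelev,equitz-cover,rimoldi}. It holds for some sources and fails for others \cite{equitz-cover}. For Gaussian sources, codes with asymptotically optimal prefixes are given in \cite{no-weissman}. The classical criterion concerns memoryless sources with additive distortion. It does not apply directly here, since whether a key collides depends on all the other keys.

A first attempt is to split the keys into buckets and describe a perfect hash function for one bucket after another, hashing the undescribed buckets at random. The number of collision-free keys then grows linearly with the length of the prefix. For $b=k$, half of the bits give $\alpha=(1+1/e)/2\approx0.68$, and this linear tradeoff is known to be suboptimal \cite{song-telatar}. The waste arises because the prefix tells the decoder which slots are already correct. An optimal prefix must withhold this information, and must still be fully useful for the perfect function that comes later.

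\subsection{Main Results}

We answer the question in the affirmative for every load $\beta\in(0,1]$. For $\lambda\in[0,\beta]$, define a law on the nonnegative integers with mean $\beta$ by
\begin{equation}
\label{eq:P}
P_\lambda=\lambda\delta_1+(1-\lambda)\Poi(\mu),\qquad \mu=\frac{\beta-\lambda}{1-\lambda},
\end{equation}
where $\mu=1$ if $\beta=1$. The quantity
\begin{equation}
\alpha(\lambda)=\frac{P_\lambda(1)}{\beta}=1-\frac{(\beta-\lambda)(1-e^{-\mu})}{\beta}
\end{equation}
increases continuously and strictly from $e^{-\beta}$ to $1$. Let
\begin{equation}
\label{eq:R}
R_\beta(\alpha(\lambda))=\frac1\beta D\big(P_\lambda\|\Poi(\beta)\big),
\end{equation}
and let $R_\beta(\alpha)=0$ for $\alpha\le e^{-\beta}$. Then $R_\beta(1)$ equals \eqref{eq:classical}. If $n/k\to\infty$, every $\alpha$-perfect hashing scheme needs $kR_\beta(\alpha)-o(k)$ bits.

Our main result, Theorem~\ref{thm:main}, is that one description meets this bound for all $\alpha$ at once. For every key set and every $\alpha$, a header followed by the next $kR_\beta(\alpha)+o(k)$ bits decodes to an $\alpha$-perfect function. The header has expected length at most two bits with common randomness, and length $\log\log(n)+O(\log k)$ without it. In the minimal case,
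\begin{equation}
R_1(\alpha)=\alpha\log\frac{\alpha}{1/e}+(1-\alpha)\log\frac{1-\alpha}{1-1/e},\qquad \alpha\ge 1/e .
\end{equation}
Thus half of the bits give $\alpha\approx0.85$. The level $\alpha=0.9$ is reached after about $0.90$ bits per key, while the bound of \cite{song-telatar} for this level alone is about $0.98$.

Theorem~\ref{thm:structure} describes how \emph{every} optimal scheme passes between two levels in $(e^{-\beta},1)$. At load one, it keeps a specific fraction of the slots and scatters the others. Below load one, it must cut slots into unboundedly many pieces of non-negligible size. Finding piece sizes that work is the main step in the proof of Theorem~\ref{thm:main}. Finally, Theorem~\ref{thm:occupied} extends Theorem~\ref{thm:main} to the setting where one key per occupied slot counts as served.

These results concern space only. Our encoders use exhaustive search, and we give no explicit rate for the $o(k)$ terms.

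Several ingredients come from earlier work. For $\beta=1$, the law $P_\lambda$ is the limiting law of the slot loads under the urn distribution of \cite{song-telatar}. Divergence from a Poisson law is the usual large deviation rate in occupancy problems \cite{dnw}, and truncated Poisson laws give the optimal space for hashing into slots of bounded capacity \cite{kperfect}. Building a refinement by reversing a channel from fine to coarse reconstructions follows \cite{equitz-cover,rimoldi}. Our piece sizes approximate a regenerative partition in the sense of Gnedin and Pitman \cite{gnedin-pitman}.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$. The logarithm $\log$, the divergence $D(\cdot\|\cdot)$ and the mutual information are taken to base $2$. The point mass at $1$ is $\delta_1$, and $\Poi(\mu)$ is the Poisson law with mean $\mu$. The generating function of a law $P$ is written as $G_P(w)=\sum_jP(j)(1+w)^j$, with $w\in[-1,0]$ unless stated otherwise. For $P_\lambda$ it is
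\begin{equation}
G_\lambda(w)=\lambda(1+w)+(1-\lambda)e^{\mu w}.
\end{equation}
Throughout, $k\to\infty$, $n\ge k$, $b\ge k$, and $k/b\to\beta\in(0,1]$.

\section{Problem Formulation}

The load of slot $i$ under $h:[n]\to[b]$ is $|\cA\cap h^{-1}(i)|$. Let $S(\cA,h)$ be the number of slots with load one. The function $h$ is \emph{$\alpha$-perfect for $\cA$} if $S(\cA,h)\ge\alpha k$.

We use the model of \cite{song-telatar}, with $b$ slots in place of $k$. A \emph{hashing scheme} consists of common randomness $Z$, an encoder $f$ and a decoder $g$. For each value $z$, the binary strings $f(\cA,z)$ form a prefix-free set, and the decoder produces $h=g(f(\cA,z),z)$. The scheme is $\alpha$-perfect if $\E[S(\cA,h)]\ge\alpha k$ for every $\cA$. Its \emph{length} is $\max_\cA\E[\mathtt{len}(f(\cA,Z))]$.

In a \emph{progressive scheme}, the encoder outputs a prefix-free \emph{header} followed by a \emph{body} of fixed length. The decoder produces a hash function from $Z$, the header and any prefix of the body. Cutting the body at a fixed position gives an ordinary hashing scheme, so lower bounds for ordinary schemes apply to every prefix.

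We will need a continuity fact. If $P$ has mean $\beta'$ and finite second moment, then
\begin{equation}
\label{eq:cont}
D(P\|\Poi(\beta'))=\sum_jP(j)\log\big(j!\,P(j)\big)+\beta'\log(e/\beta').
\end{equation}
The tails of this series are uniformly small over laws with second moment at most a given constant. Hence \eqref{eq:cont} is continuous under pointwise convergence with bounded second moments. In particular, $R_\beta$ is continuous on $[0,1]$.

\section{The Lower Bound for a Single Level}

In this section we prove the bound that the prefixes have to meet. We keep its two slack terms, which will be used in Section~\ref{sec:structure}.

Fix $\lambda\in(0,\beta)$, so that $0<\mu\le1$. Let $\theta=1+\lambda e^\mu/(\beta-\lambda)$, and for $y\ge0$ put
\begin{equation}
\varphi(y)=\log\big(1+(\theta-1)ye^{-y}\big),\qquad
P^{(y)}(j)=2^{-\varphi(y)}\,\theta^{\mathbf 1\{j=1\}}\,\frac{e^{-y}y^j}{j!}.
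\end{equation}
Each $P^{(y)}$ is a probability law, and $P^{(\mu)}=P_\lambda$. With $\alpha=\alpha(\lambda)$, it follows that
\begin{equation}
\label{eq:dual}
\beta R_\beta(\alpha)=\alpha\beta\log\theta+\beta\log(e\mu/\beta)-\mu\log(e)-\varphi(\mu).
\end{equation}
Define the gap between $\varphi$ and its tangent at $\mu$ by
\begin{equation}
\Delta(u)=\varphi(\mu)+\mu\varphi'(\mu)(u-1)-\varphi(\mu u),\qquad u\ge0.
\end{equation}
The function $\varphi$ is strictly concave on $[0,2]$ and decreasing on $[1,\infty)$, and $\varphi'(\mu)\ge0$. Therefore $\Delta\ge0$, and $\Delta$ is bounded away from zero outside every neighborhood of $1$.

For a hash function $h$, let $u_i=b|h^{-1}(i)|/n$, so that $\sum_iu_i=b$. Let $Q_h$ be the law of the following random multiset of keys. Independently for each slot $i$, draw a load from $P^{(\mu u_i)}$, and draw that many keys independently and uniformly from $h^{-1}(i)$.

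\begin{lem}
\label{lem:converse}
Let $n/k\to\infty$, $\lambda\in(0,\beta)$ and $\alpha=\alpha(\lambda)$. Run an $\alpha$-perfect scheme on a uniformly random $\cA$, and let $V=(f(\cA,Z),Z)$ and $h=g(V)$. The length of the scheme is at least
\begin{equation}
kR_\beta(\alpha)+\E\big[D(P_{\cA|V}\|Q_h)\big]+\E\Big[\sum_{i=1}^b\Delta(u_i)\Big]-o(k).
\end{equation}
\end{lem}
\begin{IEEEproof}
For a set $\cA$ of $k$ distinct keys,
\begin{equation}
\log Q_h(\cA)=k\log(\mu b/n)-\mu b\log(e)+S(\cA,h)\log\theta-\sum_i\varphi(\mu u_i).
\end{equation}
We have $\sum_i\varphi(\mu u_i)=b\varphi(\mu)-\sum_i\Delta(u_i)$ and $\log\binom nk=k\log(en/k)+o(k)$. By \eqref{eq:dual}, uniformly in $\cA$ and $h$,
\begin{equation}
\label{eq:density}
\log\Big(\tbinom nkQ_h(\cA)\Big)=kR_\beta(\alpha)+\big(S(\cA,h)-\alpha k\big)\log\theta+\sum_i\Delta(u_i)+o(k).
\end{equation}
Since $Z$ is independent of $\cA$ and the code is prefix-free, the length is at least
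\begin{equation}
I(\cA;V)=\E\big[D(P_{\cA|V}\|Q_h)\big]+\E\Big[\log\Big(\tbinom nkQ_h(\cA)\Big)\Big].
\end{equation}
Now substitute \eqref{eq:density}, and use $\theta>1$ and $\E[S(\cA,h)]\ge\alpha k$.
\end{IEEEproof}

\section{Refinement via Shuffling}

In this section we give a condition under which one hash function can be improved to another without wasting bits. We degrade the better function by moving keys at random, and then run this operation backwards.

A \emph{placement} is a vector $\mathbf x\in[b]^k$ listing the slots of the $k$ keys. Its \emph{occupancy law} is the empirical law of the $b$ loads. A \emph{class} $\cT$ is the set of all placements with a given occupancy law, and we put $U(\cT)=|\cT|/b^k$. The classes are the orbits under relabeling of keys and slots. They correspond to integer partitions of $k$, so there are $2^{O(\sqrt k)}$ of them. A sequence of classes, indexed by $k$, \emph{approaches} $P$ if the occupancy laws converge pointwise to $P$ and have bounded second moments.

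\begin{lem}
\label{lem:class}
If $\cT$ approaches $P$, then $\log(1/U(\cT))\le(k/\beta)D(P\|\Poi(\beta))+o(k)$.
\end{lem}
\begin{IEEEproof}
The loads of a uniform placement are distributed as $b$ independent $\Poi(k/b)$ variables conditioned to sum to $k$. Thus $U(\cT)$ is at least the probability that the unconditioned variables have the occupancy law $P_\cT$ of $\cT$. The support of $P_\cT$ has size $s\le\sqrt{2k}+1$. By the method of types, this probability is at least $(b+1)^{-s}2^{-bD(P_\cT\|\Poi(k/b))}$. The claim follows from the continuity of \eqref{eq:cont}.
\end{IEEEproof}

Let $\bm\rho=(\rho_1,\ldots,\rho_L)$ be a random probability vector. A \emph{$\bm\rho$-shuffle} is the random $b\times b$ matrix $M$ constructed as follows.
\begin{enumerate}
\item Order the slots uniformly at random, and cut the list into $\lfloor b/L\rfloor$ groups of size $L$. Identify each group with the integers modulo $L$.
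\item For each group, draw an independent copy of $\bm\rho$, and set $M(i,i+l)=\rho_l$ within the group.
\item Set $M(i,i)=1$ for the leftover slots, and set all other entries to zero.
\end{enumerate}
This matrix is doubly stochastic. To apply it, move each key from its slot $i$ to slot $i'$ with probability $M(i,i')$, independently given $M$.

For a generating function $G$, let $\cK(G)$ be the uniform closure on $[-1,0]$ of the functions
\begin{equation}
\label{eq:smooth}
w\mapsto\E\Big[\prod_{l=1}^LG(\rho_lw)\Big],
\end{equation}
over all $L$ and $\bm\rho$.

\begin{lem}
\label{lem:step}
Suppose that $\cT$ approaches $P$ and that $G_{P'}\in\cK(G_P)$. For large $k$, there are classes $\cT'$ approaching $P'$ and shuffles $M$ with the following property. Start from any $\mathbf x'\in\cT'$, draw $M$, and move each key $a$ independently to slot $i$ with probability $M(i,x'_a)$. The result lies in $\cT$ with a probability $\pi$ that does not depend on $\mathbf x'$ and satisfies
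\begin{equation}
\pi\ge2^{-O(\sqrt k)}\,\frac{U(\cT)}{U(\cT')}.
\end{equation}
\end{lem}
\begin{IEEEproof}
First fix $\bm\rho$, and apply a $\bm\rho$-shuffle to $\mathbf x\in\cT$ to obtain $\mathbf X'$. Denote the old and new loads by $N_i$ and $N'_i$. Given $M$, the new load of a slot $i$ in a group is a sum of independent $\mathrm{Binomial}(N_{i-l},\rho_l)$ variables.

Fix $w\in[-1,0]$. Up to $O(L/b)$, the quantity $b^{-1}\sum_i(1+w)^{N'_i}$ is an average of bounded exchangeable contributions, one per group. The old loads in two groups are $2L$ draws without replacement from the $b$ loads, so they converge in law to independent draws from $P$. Hence the mean contribution tends to \eqref{eq:smooth} with $G=G_P$, and the covariance of two contributions tends to zero. By Chebyshev's inequality, the generating function of the occupancy law of $\mathbf X'$ converges in probability to \eqref{eq:smooth}. The convergence is uniform in $w$, since these functions are $1$-Lipschitz.

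Next, let $v(\mathbf x)=b^{-1}\sum_iN_i(N_i-1)$. For a slot in a group,
\begin{equation}
\E[N'_i(N'_i-1)\mid M]=\sum_l\rho_l^2N_{i-l}(N_{i-l}-1)+\sum_{l\ne l'}\rho_l\rho_{l'}N_{i-l}N_{i-l'}.
\end{equation}
The product of the loads of two distinct random slots has mean at most $(k/b)^2\le1$. Thus $\E[v(\mathbf X')]\le\max\{v(\mathbf x),1\}\le C$, with $C$ independent of $k$ and $\bm\rho$.

Take a sequence of vectors $\bm\rho$ for which \eqref{eq:smooth} tends to $G_{P'}$, and move along it sufficiently slowly as $k$ grows. With probability at least $1/3$, we then have $v(\mathbf X')\le2C$ and a generating function within $o(1)$ of $G_{P'}$. Some class $\cT'$ with both properties receives probability $\kappa\ge2^{-O(\sqrt k)}$. By the continuity theorem for generating functions, $\cT'$ approaches $P'$.

Finally, let $\Lambda(\mathbf x,\mathbf x')=\E[\prod_aM(x_a,x'_a)]$. This is the probability of the forward move from $\mathbf x$ to $\mathbf x'$, and also of the backward move from $\mathbf x'$ to $\mathbf x$. It is invariant under simultaneous relabeling of keys and slots. So its row sums on $\cT\times\cT'$ all equal $\kappa$, and its column sums have a common value $\pi$. Summing all entries gives $|\cT|\kappa=|\cT'|\pi$.
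\end{IEEEproof}

\section{Space Bounds for Progressive Hashing}

To use Lemma~\ref{lem:step}, we must show that $G_{\lambda'}\in\cK(G_\lambda)$ whenever $\lambda'<\lambda$. We pass through the functions
\begin{equation}
\Psi_s(w)=e^{(\beta-s)w}(1+sw),\qquad 0\le s\le\beta,
\end{equation}
each of which generates the sum of a Poisson and an independent Bernoulli variable. Differentiating $-e^{(\beta-s)w}/s$ in $s$ shows that, for $0<c'\le c\le\beta$,
\begin{equation}
\label{eq:integral}
\int_{c'}^{c}\Psi_s(w)\frac{ds}{s^2}=\frac{e^{(\beta-c')w}}{c'}-\frac{e^{(\beta-c)w}}{c}.
\end{equation}

\subsection{Ordering the Occupancy Laws}

\begin{lem}
\label{lem:closure}
Let $G$ generate a law with mean $\beta$. Then $\cK(G)$ is closed under mixtures and contains $G$ and $\Psi_0$. If it contains $\Psi_c$, then it contains $\Psi_s$ for all $s\in[0,c]$.
\end{lem}
\begin{IEEEproof}
Two random vectors can be padded with zeros to the same length and then mixed. So $\cK(G)$ is convex, and being closed, it is closed under mixtures. Taking $L=1$ gives $G$, and uniform vectors give $G(w/L)^L\to e^{\beta w}=\Psi_0(w)$. Concatenating independent vectors scaled by $t$ and $1-t$ shows that if $F_1,F_2\in\cK(G)$, then $F_1(tw)F_2((1-t)w)$ belongs to $\cK(G)$. For $t=s/c$, we have $\Psi_c(tw)\Psi_0((1-t)w)=\Psi_s(w)$.
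\end{IEEEproof}

The next lemma is the main step. It says that shuffles can turn a \emph{mixture} of a single key and a $\Poi(\mu)$ load into a \emph{sum} of a Bernoulli load and a $\Poi(\mu)$ load, with the same $\mu$.

\begin{lem}
\label{lem:key}
Let $\beta<1$, $0<\lambda\le\beta$ and $c=\beta-\mu$. Then $\Psi_c\in\cK(G_\lambda)$.
\end{lem}
\begin{IEEEproof}
If $\lambda=\beta$, then $\Psi_c=G_\lambda$. Otherwise $0<\mu<1$ and $c=\lambda(1-\mu)>0$. Define
\begin{equation}
\Gamma(t,w)=G_\lambda(tw)\Psi_c((1-t)w)-\Psi_c(w),\qquad t\in[0,1].
\end{equation}
This is the error made when a piece of size $t$ is split off from $\Psi_c$ and replaced by $G_\lambda$. We find a positive weight on $t$ under which the error averages to zero, and then split off pieces repeatedly.

\emph{Step 1: A formula for the error.} For $0\le s\le t\le1$, let
\begin{equation}
\label{eq:a}
a(s,t)=t+c(1-t)-\mu(t-s)=s+c(1-s)+(1-\beta)(t-s).
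\end{equation}
The two expressions show that $0\le a(s,t)\le1$. Expanding $\Gamma$ and using $c=\lambda(1-\mu)$ gives
\begin{equation}
e^{-\mu w}\Gamma(t,w)=\lambda\Big[\big(1+a(t,t)w+ct(1-t)w^2\big)e^{-\mu tw}-1-a(0,t)w\Big].
\end{equation}
The derivative of $(1+a(s,t)w)e^{-\mu sw}$ in $s$ is $-\mu w^2a(s,t)e^{-\mu sw}$. Therefore
\begin{equation}
\label{eq:Gamma}
\Gamma(t,w)=\lambda w^2\Big[ct(1-t)e^{\mu(1-t)w}-\mu\int_0^ta(s,t)e^{\mu(1-s)w}\,ds\Big].
\end{equation}
Since $c+\mu\le1$, it follows that
\begin{equation}
\label{eq:Gamma-bound}
|\Gamma(t,w)|\le t|w|,\qquad w\in[-1,0].
\end{equation}

\emph{Step 2: The weight.} Let $\gamma=\mu/c$ and $p_j=j+\gamma+1$. Define $d_0=1$ and
\begin{equation}
\label{eq:rec}
d_{j+1}=\frac{p_j(j+\mu)+\gamma(1-\beta)}{p_{j+1}(j+1)}\,d_j,\qquad
W(s)=\sum_{j\ge0}d_j(1-s)^{p_j}.
\end{equation}
All $d_j$ are positive, and $d_{j+1}/d_j=1-(2-\mu)/j+O(j^{-2})$. As $\mu<1$, the sum $W(0)=\sum_jd_j$ is finite. Put $\nu=W''$, which is positive on $(0,1)$. Termwise integration gives, for $0<s<1$,
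\begin{equation}
\label{eq:moments}
\int_s^1\nu(t)\,dt=-W'(s),\qquad
\int_s^1(t-s)\nu(t)\,dt=W(s),\qquad
\int_0^1t\nu(t)\,dt=W(0).
\end{equation}
Moreover, $W$ solves the hypergeometric equation
\begin{equation}
\label{eq:ode}
s(1-s)W''+\big(\gamma s+\mu(1-s)\big)W'-\gamma(1-\beta)W=0.
\end{equation}
Indeed, the left side applied to $(1-s)^{p_j}$ equals
\begin{equation}
jp_j(1-s)^{p_j-1}-\big(p_j(j+\mu)+\gamma(1-\beta)\big)(1-s)^{p_j},
\end{equation}
and these terms cancel in pairs by \eqref{eq:rec}. By \eqref{eq:a} and \eqref{eq:moments}, equation \eqref{eq:ode} multiplied by $c$ reads
\begin{equation}
cs(1-s)\nu(s)=\mu\int_s^1a(s,t)\nu(t)\,dt.
\end{equation}
Integrate \eqref{eq:Gamma} against $\nu$ and exchange the integrals, which is allowed because $\int_0^1t\nu(t)\,dt<\infty$. The coefficient of $e^{\mu(1-s)w}$ vanishes for every $s$, so
\begin{equation}
\label{eq:zero}
\int_0^1\Gamma(t,w)\nu(t)\,dt=0.
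\end{equation}

\emph{Step 3: Stick breaking.} The weight $\nu$ is not integrable at zero, so we truncate it. For $\eta\in(0,1)$, let $B=\int_\eta^1\nu(t)\,dt$ and $\delta=\int_0^\eta t\nu(t)\,dt$. Let $T_1,T_2,\ldots$ be independent with density $\nu/B$ on $(\eta,1)$. By \eqref{eq:Gamma-bound} and \eqref{eq:zero},
\begin{equation}
\big|\E[\Gamma(T_1,w)]\big|\le\frac{\delta|w|}{B},\qquad \E[T_1]=\frac{W(0)-\delta}{B}.
\end{equation}
Set $r_0=1$, $\rho_l=r_{l-1}T_l$ and $r_l=r_{l-1}(1-T_l)$, and define
\begin{equation}
\Phi_L(w)=\E\Big[\Psi_c(r_Lw)\prod_{l=1}^LG_\lambda(\rho_lw)\Big].
\end{equation}
Then $\Phi_0=\Psi_c$, and since $0\le G_\lambda\le1$,
\begin{equation}
|\Phi_{L+1}(w)-\Phi_L(w)|=\Big|\E\Big[\Gamma(T_{L+1},r_Lw)\prod_{l=1}^LG_\lambda(\rho_lw)\Big]\Big|\le\frac\delta B\,\E[r_L].
\end{equation}
As $\sum_{L\ge0}\E[r_L]=1/\E[T_1]$, we obtain $|\Phi_L-\Psi_c|\le\delta/(W(0)-\delta)$ for every $L$.

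Both $\Psi_c(r_Lw)$ and $G_\lambda(r_Lw)$ lie in $[1-r_L,1]$. Replacing the first by the second changes $\Phi_L$ by at most $\E[r_L]$, and yields the function \eqref{eq:smooth} for the probability vector $(\rho_1,\ldots,\rho_L,r_L)$. Letting $L\to\infty$ and then $\eta\to0$ completes the proof.
\end{IEEEproof}

\begin{lem}
\label{lem:order}
If $0\le\lambda'<\lambda\le\beta$, then $G_{\lambda'}\in\cK(G_\lambda)$.
\end{lem}
\begin{IEEEproof}
If $\lambda'=0$ or $\beta=1$, then $G_{\lambda'}=(\lambda'/\lambda)G_\lambda+(1-\lambda'/\lambda)\Psi_0$, and Lemma~\ref{lem:closure} suffices. Otherwise, let $c=\beta-\mu=\lambda(1-\beta)/(1-\lambda)$, and define $c'\in(0,c)$ from $\lambda'$ in the same way. We have
\begin{equation}
\frac{G_\lambda(w)}{\lambda}=1+w+(1-\beta)\frac{e^{(\beta-c)w}}{c},
\end{equation}
and likewise for $\lambda'$. Hence, by \eqref{eq:integral},
\begin{equation}
G_{\lambda'}(w)=\frac{\lambda'}{\lambda}G_\lambda(w)+\lambda'(1-\beta)\int_{c'}^c\Psi_s(w)\frac{ds}{s^2}.
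\end{equation}
The weights are nonnegative, and setting $w=0$ shows that their total is one. Apply Lemmas~\ref{lem:closure} and \ref{lem:key}.
\end{IEEEproof}

\subsection{The Progressive Scheme}

We now chain the refinement steps. Their costs telescope, which gives the main theorem.

\begin{thm}
\label{thm:main}
Let $b\ge k$ and $k/b\to\beta\in(0,1]$. There is a sequence $\epsilon_k\to0$ such that, for all large $k$ and all $n\ge k$, some progressive scheme has the following properties for every $\cA$, with probability one.
\begin{enumerate}
\item The body has at most $k(R_\beta(1)+\epsilon_k)$ bits and decodes to a perfect hash function for $\cA$.
\item For every $\alpha\in[0,1]$, every prefix of the body with at least $k(R_\beta(\alpha)+\epsilon_k)$ bits decodes to a function that is $\alpha$-perfect for $\cA$.
\end{enumerate}
The header has expected length at most $2$. The scheme can instead be made deterministic, with a header of $\lceil\log(k\log(n)+1)\rceil$ bits.

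Conversely, if $n/k\to\infty$ and $\alpha\in[0,1]$ is fixed, every $\alpha$-perfect hashing scheme has length at least $kR_\beta(\alpha)-o(k)$.
\end{thm}
\begin{IEEEproof}
The converse is trivial for $\alpha\le e^{-\beta}$. It follows from Lemma~\ref{lem:converse} for $e^{-\beta}<\alpha<1$, and then from the continuity of $R_\beta$ for $\alpha=1$.

For the construction, fix $m\ge1$. Let $e^{-\beta}=\alpha_0<\cdots<\alpha_m=1$ be equally spaced, with $\alpha_j=\alpha(\lambda_j)$. The class $\cT_m$ of injective placements approaches $P_{\lambda_m}$. Apply Lemmas~\ref{lem:step} and \ref{lem:order} for $j=m,\ldots,1$ in turn. This gives classes $\cT_{j-1}$ approaching $P_{\lambda_{j-1}}$, shuffles $M_j$, and probabilities $\pi_j$ of moving backwards from $\cT_{j-1}$ into $\cT_j$. Put $\pi_0=U(\cT_0)$ and $\ell_j=\lceil\log((2m+2)/\pi_j)\rceil$. By Lemmas~\ref{lem:step} and \ref{lem:class},
\begin{equation}
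\label{eq:telescope}
\sum_{i=0}^j\ell_i\le\log\frac1{U(\cT_j)}+o(k)\le kR_\beta(\alpha_j)+o(k).
\end{equation}
None of these quantities depends on $n$.

A \emph{codebook} contains $2^{\ell_j}$ candidates for each stage $j$, all independent. A candidate for stage $0$ is a uniformly random function $h_0:[n]\to[b]$. A candidate for stage $j\ge1$ is obtained by drawing a fresh copy of $M_j$, and then an array of conditionally independent entries $C(a,i')$, for $a\in[n]$ and $i'\in[b]$, with $\Pr(C(a,i')=i\mid M_j)=M_j(i,i')$. This candidate turns $h_{j-1}$ into
\begin{equation}
h_j(a)=C(a,h_{j-1}(a)).
\end{equation}
At stage $j$, the encoder selects the first candidate for which $h_j$ places $\cA$ in $\cT_j$. Given success at the earlier stages, it fails with probability $(1-\pi_j)^{2^{\ell_j}}\le e^{-2m-2}$. Thus a codebook succeeds at all stages with probability at least $1/2$.

Let $Z$ be a sequence of independent codebooks. The header is the unary index of the first successful one, and has expected length at most $2$. For the deterministic version, take $\lfloor k\log(n)\rfloor+1$ codebooks. They all fail on a given $\cA$ with probability less than $n^{-k}$, so some fixed choice of them serves every $\cA$, and the header is a binary index. In both versions, the body lists the selected candidates in order, using $\ell_j$ bits for stage $j$. The decoder outputs the last $h_j$ whose index it has read in full, or an arbitrary function if there is none.

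For large $k$, each $h_j$ is $(\alpha_j-1/m)$-perfect for $\cA$, and $h_m$ is perfect. Given $\alpha$, let $j$ be the least index with $\alpha_j\ge\min\{\alpha+1/m,1\}$. Then $h_j,\ldots,h_m$ are all $\alpha$-perfect. Either $j=0$ and $R_\beta(\alpha_j)=0$, or $\alpha\le\alpha_j\le\alpha+2/m$. By \eqref{eq:telescope}, both properties hold with $\omega(2/m)+o(1)$ in place of $\epsilon_k$, where $\omega$ is the modulus of continuity of $R_\beta$. Finally, let $m$ grow sufficiently slowly with $k$.
\end{IEEEproof}

\section{The Structure of Optimal Refinements}
\label{sec:structure}

For $\beta=1$, the proof of Lemma~\ref{lem:order} only keeps or scatters slots. For $\beta<1$, it uses pieces of many sizes. In this section we show that both features are forced.

Fix $0<\lambda_1<\lambda_2<\beta$, with corresponding $\alpha_s=\alpha(\lambda_s)$ and $\mu_s$ for $s=1,2$. An \emph{optimal two-stage scheme} is a pair of hashing schemes, one pair for each $k$, with the same common randomness. We require that scheme $s$ is $\alpha_s$-perfect with length $kR_\beta(\alpha_s)+o(k)$, and that the first description is always a prefix of the second. Such pairs exist by Theorem~\ref{thm:main}.

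Run the pair on a uniformly random $\cA$ to obtain $h_1$ and $h_2$. Define the overlaps
\begin{equation}
\rho_{ij}=\frac{|h_1^{-1}(i)\cap h_2^{-1}(j)|}{|h_2^{-1}(j)|},
\end{equation}
with $0/0=0$. Let $I$ be an independent uniform slot, and let $\rho_{(1)}\ge\rho_{(2)}\ge\cdots$ be the entries of row $I$, padded with zeros.

\begin{lem}
\label{lem:limit}
Let $n/k\to\infty$, and let $(\rho_1,\rho_2,\ldots)$ be a subsequential limit in law of $(\rho_{(1)},\rho_{(2)},\ldots)$ for an optimal two-stage scheme. Then $\rho_0=1-\sum_{l\ge1}\rho_l$ is nonnegative, and for all complex $w$,
\begin{equation}
\label{eq:necessary}
G_{\lambda_1}(w)=\E\Big[e^{\beta\rho_0w}\prod_{l\ge1}G_{\lambda_2}(\rho_lw)\Big].
\end{equation}
\end{lem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:converse} to scheme $s$, with the notation $V_s$ and $u^{(s)}_i$. Both slack terms must be $o(k)$. The second shows that $u^{(s)}_I\to1$ in probability. Since $u^{(s)}_I$ is nonnegative with mean one, it also converges in $L^1$.

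We use Marton's inequality \cite{marton}: if $Q$ is a product of $b$ laws, then any law $P$ can be coupled with $Q$ so that the expected number of differing coordinates is at most $\sqrt{bD(P\|Q)\ln(2)/2}$. Given $V_s$, apply it to $P_{\cA|V_s}$ and $Q_{h_s}$, taking the contents of the slots of $h_s$ as coordinates. The total variation distance between $P^{(\mu_su)}$ and $P_{\lambda_s}$ tends to zero as $u\to1$. We can therefore couple $\cA$ with a multiset $\cB_s$ that has two properties.
\begin{itemize}
\item Given $V_s$, each nonempty set $h_s^{-1}(i)$ independently contributes a $P_{\lambda_s}$-distributed number of independent uniform keys to $\cB_s$.
\item In expectation, $\cA$ and $\cB_s$ differ in $o(k)$ slots of $h_s$.
\end{itemize}
By the Cauchy--Schwarz inequality, $\cB_s$ has $o(k)$ keys in the differing slots in expectation. Since $\E|\cB_s|=k+o(k)$, so does $\cA$.

Fix $w\in[-1,0]$. For a multiset of keys, consider $b^{-1}\sum_i(1+w)^{N_i}$, where $N_i$ are its loads under $h_1$. One key changes this statistic by at most $1/b$, so its means for $\cB_1$, $\cA$ and $\cB_2$ agree up to $o(1)$. Since $V_2$ determines $h_1$, we can evaluate the first and the last, and obtain
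\begin{equation}
\label{eq:finite}
G_{\lambda_1}(w)=\E\Big[\prod_jG_{\lambda_2}(\rho_{Ij}w)\Big]+o(1).
\end{equation}

Let $\sigma=\sum_j\rho_{Ij}$. We have $\sum_j\rho_{ij}u^{(2)}_j=u^{(1)}_i$ and $\sum_i\rho_{ij}\le1$. Hence $\E|\sigma-u^{(1)}_I|\le\E|u^{(2)}_I-1|$, and $\sigma\to1$ in $L^1$. This gives $\rho_0\ge0$. Also $\rho_{(l)}\le\sigma/l$, and $\ln G_{\lambda_2}(y)=\beta y+O(y^2)$ near zero. So for $\sigma\le2$ and large $L$,
\begin{equation}
\prod_{l>L}G_{\lambda_2}(\rho_{(l)}w)=\exp\Big(\beta w\Big(\sigma-\sum_{l\le L}\rho_{(l)}\Big)+O(1/L)\Big).
\end{equation}
Letting $k\to\infty$ along the subsequence and then $L\to\infty$ in \eqref{eq:finite} proves \eqref{eq:necessary} on $[-1,0]$. Since $|G_{\lambda_2}(y)|\le e^{|y|}$ for complex $y$, both sides of \eqref{eq:necessary} are entire, and the identity extends.
\end{IEEEproof}

\begin{thm}
\label{thm:structure}
Let $n/k\to\infty$ and $e^{-\beta}<\alpha_1<\alpha_2<1$. Every optimal two-stage scheme satisfies the following.
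\begin{enumerate}
\item If $\beta=1$, then $\rho_{(1)}$ converges in law to $\mathrm{Bernoulli}(\lambda_1/\lambda_2)$, and $\rho_{(2)}\to0$ in probability.
\item If $\beta<1$, then $\liminf_{k\to\infty}\E[\rho_{(L)}]>0$ for every $L$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
By compactness of $[0,1]^{\mathbb N}$, it suffices to study the limits in Lemma~\ref{lem:limit}. Put
\begin{equation}
F_s(w)=e^{-\mu_sw}G_{\lambda_s}(w)=1-\lambda_s+\lambda_s(1+w)e^{-\mu_sw}
\end{equation}
and $\xi=\beta\rho_0+\mu_2(1-\rho_0)$. Then \eqref{eq:necessary} becomes
\begin{equation}
\label{eq:F}
F_1(w)=\E\Big[e^{(\xi-\mu_1)w}\prod_{l\ge1}F_2(\rho_lw)\Big].
\end{equation}

If $\beta=1$, then $\xi=\mu_1=1$ and $F_s(w)=1-\lambda_sw^2/2+\lambda_sw^3/3+O(w^4)$. Comparing coefficients gives
\begin{equation}
\E\Big[\sum_{l\ge1}\rho_l^2\Big]=\E\Big[\sum_{l\ge1}\rho_l^3\Big]=\frac{\lambda_1}{\lambda_2}.
\end{equation}
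Hence every $\rho_l$ is $0$ or $1$ almost surely. As their sum is at most one, the first claim follows.

If $\beta<1$, then $0<\mu_2<\mu_1<\beta$. On $[0,\infty)$, each $F_s$ is bounded, is at least $1-\lambda_s>0$, and tends to $1-\lambda_s$. Suppose that $\rho_L=0$ almost surely for some limit. The product in \eqref{eq:F} then has fewer than $L$ nontrivial factors, so it lies between two positive constants for $w\ge0$. Since $F_1$ is bounded, $\xi\le\mu_1$ almost surely. This forces $\rho_0<1$, and so $\rho_1>0$. Letting $w\to\infty$ in \eqref{eq:F}, dominated convergence gives $1-\lambda_1\le1-\lambda_2$, which contradicts $\lambda_1<\lambda_2$.
\end{IEEEproof}

\section{Counting Occupied Slots}

In a hash table, one key can remain in a contested slot while the others are stored elsewhere. The natural score is then $|h(\cA)|$. In this section we show that our method covers this score too.

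For $\mu\in(0,\beta]$, let $c=\beta-\mu$, and let $\widetilde P_\mu$ be the law with generating function
\begin{equation}
\widetilde G_\mu(w)=\frac{\beta e^{\mu w}-c}{\mu}.
\end{equation}
It has mean $\beta$, equals $(\beta/\mu)\Poi(\mu)$ on the positive integers, and has mass $1-\beta\widetilde\alpha(\mu)>0$ at zero, where $\widetilde\alpha(\mu)=(1-e^{-\mu})/\mu$. Extend by continuity to $\widetilde G_0(w)=1+\beta w$ and $\widetilde\alpha(0)=1$. Define
\begin{equation}
\widetilde R_\beta(\widetilde\alpha(\mu))=\frac1\beta D\big(\widetilde P_\mu\|\Poi(\beta)\big),
\end{equation}
and $\widetilde R_\beta(\alpha)=0$ for $\alpha\le\widetilde\alpha(\beta)$.

\begin{thm}
\label{thm:occupied}
Theorem~\ref{thm:main} remains true when $S(\cA,h)$ is replaced by $|h(\cA)|$ in the definition of $\alpha$-perfect, and $R_\beta$ is replaced by $\widetilde R_\beta$.
\end{thm}
\begin{IEEEproof}
It suffices to replace Lemmas~\ref{lem:converse} and \ref{lem:order}. The proof of Theorem~\ref{thm:main} then applies with the grid starting at $\widetilde\alpha(\beta)$.

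For $0<\mu<\beta$, the law $\widetilde P_\mu$ is $\Poi(\mu)$ reweighted by $\theta^{\mathbf 1\{j\ge1\}}$, where $\theta=\beta e^{-\mu}/(\beta e^{-\mu}-c)>1$. The corresponding normalizer $\varphi(y)=\log(\theta-(\theta-1)e^{-y})$ is concave on $[0,\infty)$. Thus $\Delta\ge0$, and \eqref{eq:dual} and the proof of Lemma~\ref{lem:converse} hold with this weight.

It remains to show that $\widetilde G_{\mu'}\in\cK(\widetilde G_\mu)$ for $0\le\mu<\mu'\le\beta$. As $\widetilde G_\beta=\Psi_0$, we may assume $\mu'<\beta$. By \eqref{eq:integral}, for $0<\mu<\beta$,
\begin{equation}
\widetilde G_\mu(w)=\frac{\beta c}{\mu}\int_c^\beta\Psi_s(w)\frac{ds}{s^2}.
\end{equation}
Applying this to $\mu'$ and splitting the integral at $c$ shows that $\widetilde G_{\mu'}$ is a mixture of $\widetilde G_\mu$ and of functions $\Psi_s$ with $s\le c$. By Lemma~\ref{lem:closure}, we only need $\Psi_c\in\cK(\widetilde G_\mu)$. For $\mu=0$, we have $\Psi_c=\widetilde G_0$.

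For $\mu>0$, let $T$ have density $\gamma(1-t)^{\gamma-1}$ on $(0,1)$, where $\gamma=\mu/c$. Then $\E[1-T]=\mu/\beta$, and
\begin{equation}
\E\big[(1+c(1-T)w)e^{-\mu Tw}\big]=\Big[-(1-t)^\gamma e^{-\mu tw}\Big]_{t=0}^{t=1}=1.
\end{equation}
Consequently,
\begin{equation}
\E\big[\widetilde G_\mu(Tw)\Psi_c((1-T)w)\big]=e^{\mu w}\,\frac{\beta+c\mu w-c}{\mu}=\Psi_c(w).
\end{equation}
Step 3 of Lemma~\ref{lem:key}, run with independent copies of $T$, now has $\Phi_L=\Psi_c$ for all $L$. Letting $L\to\infty$ finishes the proof.
\end{IEEEproof}

\section{Conclusion}

For a large universe and any limiting load in $(0,1]$, one description of a perfect hash function can attain the whole tradeoff between space and collisions, up to $o(k)$ bits. Between intermediate levels, an optimal refinement keeps or scatters slots at load one, and cuts them into unboundedly many pieces at every smaller load. We leave open the true order of the $o(k)$ term, the design of practical progressive schemes, and whether refinability persists for slots of capacity larger than one.

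\end{document}
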